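# Secure Binary Embeddings of Polynomial Cost under Bounded Chosen-Plaintext Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct a keyed binary embedding of Euclidean space whose security extends from one pair of signals to $L$ adaptively chosen signals, where $L$ is fixed in advance. Suppose that the signals fall into groups at mutual distance at least $d$, with $d$ at most a design distance $D$. Their $M$-bit hashes are then within total variation distance $100ML^2\tau^{-1}e^{-sd^2}$ of the same hashes with each group masked by its own one-time pad. Here $s$ sets the scale, and $\tau$ is the variance of a small private noise. The expected normalized Hamming distance is within $\sqrt\tau$ of a function of the $\ell_2$ distance that is nearly linear at short range. In real arithmetic, the key size and hashing time are polynomial in the dimension, $M$, $L$, $1/\tau$ and $sD^2$, so the cost is only polylogarithmic in the inverse leakage. We also show that the exponent is asymptotically optimal among dimension-independent embeddings with uniform hashes and a radial distance map.**

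## I. Introduction

Privacy-preserving nearest neighbor search calls for a representation in which nearby signals can be recognized and distant signals look unrelated. Binary hashes are attractive for this purpose because they can be compared in the clear.

Boufounos and Rane [1] obtained such hashes from universal quantization [2]. Their main theorem bounds the mutual information between the $M$-bit hashes of two signals at distance $d$ by $10Me^{-sd^2}$, where $s$ is a scale parameter. In applications, however, one key hashes many signals, and they note that chosen plaintexts may be a danger. Four signals already suffice for a failure. At the corners of an arbitrarily large square, three hashes carry $\Omega(M)$ bits of information about the fourth (Proposition 2.2).

Later work developed general distance maps [3] and larger alphabets [4]. Riazi et al. [5] rehash a concatenation of locality-sensitive hashes to one bit and prove a pairwise information bound. Concatenation multiplies the slope of the distance map, so with scalar projections at a fixed slope its leakage exponent is only linear in $d$. Cryptographic formulations with other leakage profiles appear in [6], [7].

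Two known tools give joint security with an exponent quadratic in $d$. One can label the cells of the Andoni–Indyk partition [8] with random bits. One can also take the sign of a Gaussian process, approximated by random Fourier features [9]. Used directly, both have a cost at least polynomial in $1/\varepsilon$ for leakage $\varepsilon$, which excludes cryptographically small leakage.

We give a new embedding that reaches the quadratic exponent at a cost polynomial in $\log(1/\varepsilon)$. It has two properties.

1. *Joint security* (Theorem 3.2). For up to $L$ adaptively chosen signals, distant groups behave as if they had been masked by independent pads. In particular, for fixed signals with $\mathbf x_1$ at distance at least $d\le D$ from all the others,
$$I(\mathbf q_1;\mathbf q_2,\dots,\mathbf q_L)\le 10^4ML^4\tau^{-2}e^{-2sd^2}.$$
The other signals may be arbitrarily close together, and no bound on their norms or dimension is needed. For one pair, the bound is $Me^{-2sd^2}$ at every distance.
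2. *Stability* (Theorem 3.4). The distance map is $\pi^{-1}\arccos(e^{-sd^2})$, up to an additive error $\sqrt\tau$. Proposition 3.5 makes precise the sense in which the leakage exponent is optimal.

The factor two in the exponent is not itself the advance, since for one pair it also follows from the formulas in [1]. What is new, to our knowledge, is that this exponent holds jointly and adaptively at polynomial cost. The polynomial has high degree, so the result is a theoretical one.

Each bit is the sign, as in [10], [11], of a tensor-train random projection [12] of Fourier features [9]. Such products are known to approach Gaussian processes [13], but approximation alone gives only inverse-polynomial leakage. We use the fact that the leakage is an odd function of every factor, as in XOR-type amplification [14]. Our main step extends it to a bounded holomorphic function on a polydisc. The Schwarz lemma then multiplies the gains of the factors without losing a constant at each one. The passage to adaptive attacks is Patarin's transcript argument [15], and the converse uses the log-convexity argument of [16], [17].

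## II. Background: Universal Quantization

Bits take values $\pm1$, logarithms are natural, and $d_H$ is the normalized Hamming distance. A universal quantization bit is
$$q(\mathbf x)=Q\big((\langle\mathbf a,\mathbf x\rangle+w)/\Delta\big),\qquad Q(v)=(-1)^{\lceil v\rceil},$$
with $\mathbf a\sim\mathcal N(0,\sigma^2\mathbf I)$. As in [3], we take $w$ uniform on the full period $[0,2\Delta]$, which makes each bit uniform. The half-period dither of [1] gives the same expectation for any product of an even number of bits. A hash consists of $M$ independent bits. Put $s=\pi^2\sigma^2/(2\Delta^2)$.

*Lemma 2.1:* [1, Lemma 2.1 and Theorem 3.1] For two signals at distance $d$,
$$\mathbb E[qq']=\sum_{k\ge1,\ k\text{ odd}}\frac{8e^{-k^2sd^2}}{\pi^2k^2},\qquad I(\mathbf q;\mathbf q')\le10Me^{-sd^2}.$$

By Pinsker's inequality and the $\chi^2$ bound on relative entropy, two uniform bits with correlation $\rho$ satisfy
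$$\rho^2/2\le I(q;q')\le\rho^2.\tag{1}$$
The true pairwise leakage is therefore of order $Me^{-2sd^2}$.

Now consider the corners of a square of side $d$, and let $f(\theta)=Q(\theta/\pi)$. Their bits are the values of $f$ at $\theta$, $\theta+\alpha$, $\theta+\alpha'$ and $\theta+\alpha+\alpha'$. Here $\theta$ is uniform modulo $2\pi$, the variables $\alpha,\alpha'$ are $\mathcal N(0,2sd^2)$, and all three are independent. With $f_\alpha(\theta)=f(\theta)f(\theta+\alpha)$, the expected product of the four bits is
$$\mathbb E\sum_{k\in\mathbb Z}|\hat f_\alpha(k)|^2e^{-k^2sd^2}\ \ge\ \mathbb E\,\hat f_\alpha(0)^2 .$$
For $|\alpha|\le\pi$ we have $\hat f_\alpha(0)=1-2|\alpha|/\pi$. Its square has the Fourier series $\frac13+\frac4{\pi^2}\sum_{k\ge1}k^{-2}\cos2k\alpha$, so the expectation is at least $1/3$. Applying (1) to one bit and the product of the other three gives the following.

*Proposition 2.2:* For every $d>0$, the universal quantization hashes of the corners of a square of side $d$ satisfy $I(\mathbf q_1;\mathbf q_2,\mathbf q_3,\mathbf q_4)\ge M/18$.

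Joint security thus requires a different embedding.

## III. Jointly Secure Binary Embeddings

Fix $s,D>0$, an integer $L\ge2$ and $0<\tau\le1/4$. Set
$$T=\lceil sD^2\rceil,\qquad \zeta=\frac{\tau^2}{6L^2T},\qquad p=\frac\tau4e^{-T}\Big(\frac\tau{4L}\Big)^{L/2},$$
$$\Lambda=\log\frac{2TL^2}{p},\qquad n=\Big\lceil\frac{2\Lambda}{\zeta^2}\Big\rceil,\qquad N=\Big\lceil\frac{900L^2\Lambda}{\zeta^2}\Big\rceil .$$
The key for one bit has the following independent parts, for $1\le t\le T$ and $1\le k\le n$:

- frequencies $\mathbf a_{tk}\sim\mathcal N(0,(2s/T)\mathbf I_K)$;
- $N\times N$ matrices $\mathbf G_{tk},\mathbf H_{tk}$ with i.i.d. standard normal entries;
- standard normal vectors $\mathbf g,\mathbf h\in\mathbb R^N$.

For $\mathbf x\in\mathbb R^K$, define
$$\mathbf Z_t(\mathbf x)=\frac1{\sqrt{nN}}\sum_{k=1}^n\big(\cos\langle\mathbf a_{tk},\mathbf x\rangle\,\mathbf G_{tk}+\sin\langle\mathbf a_{tk},\mathbf x\rangle\,\mathbf H_{tk}\big),$$
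$$q(\mathbf x)=\operatorname{sign}\Big(\mathbf g^{\mathsf T}\mathbf Z_T(\mathbf x)\cdots\mathbf Z_1(\mathbf x)\big(\sqrt{1-\tau}\,\mathbf h+\sqrt\tau\,\boldsymbol\xi\big)\Big).\tag{2}$$
The private noise $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_N)$ is drawn afresh at each evaluation, and no state is kept. The hash $\mathbf q(\mathbf x)$ consists of $M$ independent copies of (2). The argument of the sign is almost surely nonzero, and the symmetry of $\mathbf g$ makes each hash uniform.

The key contains $O(MTn(K+N^2))$ real numbers, and hashing takes the same order of real operations. Since $\Lambda=O(T+L\log(L/\tau))$, both are polynomial in $K,M,L,1/\tau$ and $sD^2$.

We first describe the joint law of one bit on signals $\mathbf x_1,\dots,\mathbf x_L$, with repetitions allowed. Let $d_{ij}=\|\mathbf x_i-\mathbf x_j\|_2$, and let $P(\mathbf b)$ be the probability of the pattern $\mathbf b\in\{\pm1\}^L$. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the largest modulus of an entry. For $L\times L$ matrices, $|\mathbf S|_\infty\le\|\mathbf S\|\le L|\mathbf S|_\infty$.

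Let $\mathbf V_t$ be the $N\times L$ matrix whose $i$th column is
$$N^{-1/2}\,\mathbf Z_t(\mathbf x_i)\cdots\mathbf Z_1(\mathbf x_i)\big(\sqrt{1-\tau}\,\mathbf h+\sqrt\tau\,\boldsymbol\xi_i\big),$$
and let $\boldsymbol\Sigma_t=\mathbf V_t^{\mathsf T}\mathbf V_t$. Define
$$(\boldsymbol\Phi_t)_{ij}=\frac1n\sum_k\cos\langle\mathbf a_{tk},\mathbf x_i-\mathbf x_j\rangle,\qquad \Phi^*_{ij}=\mathbb E(\boldsymbol\Phi_t)_{ij}=e^{-sd_{ij}^2/T},$$
$$\mathbf C_t=(1-\tau)\big[e^{-std_{ij}^2/T}\big]_{ij}+\tau\mathbf I .$$
Then $\mathbf C_t=\mathbf C_{t-1}\circ\boldsymbol\Phi^*$ and $\tau\mathbf I\preceq\mathbf C_t\preceq L\mathbf I$.

Given the frequencies and the earlier layers, the rows of $\mathbf V_t$ are independent centered Gaussian vectors with covariance $\mathbf S_t/N$, where $\mathbf S_0=\mathbf C_0$ and $\mathbf S_t=\boldsymbol\Sigma_{t-1}\circ\boldsymbol\Phi_t$. We may therefore realize the Gram matrices as
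$$\boldsymbol\Sigma_t=\mathbf S_t^{1/2}\mathbf W_t\mathbf S_t^{1/2},\qquad \mathbf W_t=\boldsymbol\Gamma_t^{\mathsf T}\boldsymbol\Gamma_t/N,\qquad0\le t\le T.\tag{3}$$
The $\boldsymbol\Gamma_t$ are $N\times L$ standard Gaussian matrices, independent of each other and of the $\boldsymbol\Phi_t$. Given these variables, the $L$ bits are the signs of a $\mathcal N(0,\boldsymbol\Sigma_T)$ vector.

Let $\mathcal E$ be the event that, for all $t$,
$$|\boldsymbol\Phi_t-\boldsymbol\Phi^*|_\infty\le\zeta\quad\text{and}\quad\|\mathbf W_t-\mathbf I\|\le\zeta/(4L).$$
By Hoeffding's inequality [18], each entry of $\boldsymbol\Phi_t$ violates its bound with probability at most $2e^{-\Lambda}$. By [19, Theorem II.13], except with probability $2e^{-\Lambda}$, all singular values of $\boldsymbol\Gamma_t/\sqrt N$ are within $\omega=(\sqrt L+\sqrt{2\Lambda})/\sqrt N$ of one. Since $\Lambda\ge L$, we have $\omega\le\zeta/(12L)$, and then $\|\mathbf W_t-\mathbf I\|\le3\omega\le\zeta/(4L)$. Hence
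$$\Pr(\mathcal E^c)\le\big(TL^2+2(T+1)\big)e^{-\Lambda}\le p.\tag{4}$$

### A. Information-theoretic Security

We need to run (3) with complex matrices. Let $\Omega$ be the open set of complex symmetric $L\times L$ matrices with $\|\mathbf I-\mathbf S/L\|<1$. On $\Omega$, the series
$$R(\mathbf S)=\sqrt L\sum_{k\ge0}\binom{1/2}{k}(\mathbf S/L-\mathbf I)^k$$
defines a holomorphic symmetric square root, which is the positive root when $\mathbf S$ is real. The absolute values of the binomial coefficients sum to $2$, so $\|R(\mathbf S)\|\le2\sqrt L$. Thus, on $\mathcal E$,
$$|R(\mathbf S)\mathbf W_tR(\mathbf S)-\mathbf S|_\infty\le\zeta\qquad\text{for all }\mathbf S\in\Omega.\tag{5}$$

For the orthant $O_{\mathbf b}=\{\mathbf y\in\mathbb R^L:b_iy_i>0\text{ for all }i\}$, put
$$\Pi_{\mathbf b}(\mathbf S)=\frac1{(2\pi)^{L/2}\det R(\mathbf S)}\int_{O_{\mathbf b}}e^{-\mathbf y^{\mathsf T}\mathbf S^{-1}\mathbf y/2}\,d\mathbf y .$$
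For $\mathbf S\in\Omega$, the Hermitian part of $\mathbf S$ is positive definite, and hence so is that of $\mathbf S^{-1}$. The integral therefore converges locally uniformly, and $\Pi_{\mathbf b}$ is holomorphic on $\Omega$. For real $\mathbf S$ it is the Gaussian orthant probability. Every diagonal sign matrix $\mathbf J$ satisfies
$$R(\mathbf{JSJ})=\mathbf JR(\mathbf S)\mathbf J,\qquad\Pi_{\mathbf b}(\mathbf{JSJ})=\Pi_{\mathbf{Jb}}(\mathbf S).\tag{6}$$

Because orthants are cones, these functions can be compared in relative terms, even for very unlikely patterns.

*Lemma 3.1:* Let $\mathbf B$ be real symmetric with $\tau\mathbf I\preceq\mathbf B\preceq L\mathbf I$. Let $\mathbf S$ be complex symmetric with $|\mathbf S-\mathbf B|_\infty\le\delta\tau/L^2$, where $0\le\delta\le1/2$. Then $\mathbf S\in\Omega$ and, for every $\mathbf b$:

(i) $|\Pi_{\mathbf b}(\mathbf S)|\le(1-\delta)^{-1}\Pi_{\mathbf b}(\mathbf B)$;

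(ii) $\Pi_{\mathbf b}(\mathbf S)\ge(1-\delta)\Pi_{\mathbf b}(\mathbf B)$ if $\mathbf S$ is real;

(iii) $p\le\frac\tau4e^{-T}\,\Pi_{\mathbf b}(\mathbf B)$.

*Proof:* First, $\|\mathbf I-\mathbf S/L\|\le1-\tau/L+\delta\tau/L^2<1$. Write $\mathbf S=\mathbf B^{1/2}(\mathbf I+\mathbf Y)\mathbf B^{1/2}$, so that $\|\mathbf Y\|\le\kappa:=\delta/L$. Then $\|(\mathbf I+\mathbf Y)^{-1}-\mathbf I\|\le\kappa/(1-\kappa)$, and
$$|\det\mathbf S|\ge(1-\kappa)^L\det\mathbf B,\qquad\operatorname{Re}\,\mathbf y^{\mathsf T}\mathbf S^{-1}\mathbf y\ge\frac{1-2\kappa}{1-\kappa}\,\mathbf y^{\mathsf T}\mathbf B^{-1}\mathbf y .$$
Rescaling $\mathbf y$ preserves $O_{\mathbf b}$, so $|\Pi_{\mathbf b}(\mathbf S)|\le(1-2\kappa)^{-L/2}\Pi_{\mathbf b}(\mathbf B)$.

For real $\mathbf S$, use $\det\mathbf S\le(1+\kappa)^L\det\mathbf B$ and $\mathbf S^{-1}\preceq(1-\kappa)^{-1}\mathbf B^{-1}$. The same rescaling gives
$$\Pi_{\mathbf b}(\mathbf S)\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^{L/2}\Pi_{\mathbf b}(\mathbf B)\ge(1-2\kappa)^{L/2}\Pi_{\mathbf b}(\mathbf B).$$
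Bernoulli's inequality $(1-2\kappa)^{L/2}\ge1-\delta$ proves (i) and (ii).

Finally, the $\mathcal N(0,\mathbf B)$ density is at least $(2\pi L)^{-L/2}e^{-\|\mathbf y\|_2^2/(2\tau)}$. Hence $\Pi_{\mathbf b}(\mathbf B)\ge(\tau/(4L))^{L/2}$, which is (iii). ∎

On $\mathcal E$, the real recursion satisfies
$$|\boldsymbol\Sigma_t-\mathbf C_t|_\infty\le(2t+1)\zeta\le\frac{\tau^2}{2L^2},\qquad0\le t\le T.\tag{7}$$
For $t=0$ this is (5). For the induction step, write
$$\mathbf S_t-\mathbf C_t=(\boldsymbol\Sigma_{t-1}-\mathbf C_{t-1})\circ\boldsymbol\Phi_t+\mathbf C_{t-1}\circ(\boldsymbol\Phi_t-\boldsymbol\Phi^*).$$
The entries of $\boldsymbol\Phi_t$ and $\mathbf C_{t-1}$ have modulus at most one, so $|\mathbf S_t-\mathbf C_t|_\infty\le2t\zeta$. Lemma 3.1 gives $\mathbf S_t\in\Omega$, and (5) adds at most $\zeta$.

Now suppose that the signals are divided into groups, with different groups at distance at least $d>0$. Define
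$$\beta=100L^2\tau^{-1}e^{-s\min(d,D)^2},\tag{8}$$
and assume $\beta\le1$. Replacing $d$ by $\min(d,D)$, we may assume $d\le D$. Fix a diagonal sign matrix $\mathbf J$ that is constant on each group, and call $(i,j)$ a *cross entry* if $J_{ii}\ne J_{jj}$. We compare $P(\mathbf b)$ with $P(\mathbf{Jb})$ in four steps.

*Step 1: the initial layers make the cross entries small.* Put $\eta=e^{-sd^2/T}\ge1/e$ and $\gamma=\tau/(4L^2)$. Let $t_0$ be the least positive integer with $\eta^{t_0}\le\gamma$. Then $\eta^{t_0}>\gamma/e$, and $t_0\le T$ because $\beta\le1$.

Let $\mathbf B_t=(\mathbf C_t+\mathbf{JC}_t\mathbf J)/2$, which is $\mathbf C_t$ with its cross entries set to zero. It satisfies
$$\tau\mathbf I\preceq\mathbf B_t\preceq L\mathbf I,\qquad \mathbf B_t=\mathbf B_{t-1}\circ\boldsymbol\Phi^*,\qquad \Pi_{\mathbf{Jb}}(\mathbf B_t)=\Pi_{\mathbf b}(\mathbf B_t).$$
By (7), on $\mathcal E$ we have $|\boldsymbol\Sigma_{t_0}-\mathbf B_{t_0}|_\infty\le\gamma+(2t_0+1)\zeta$.

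*Step 2: the remaining layers extend to a polydisc.* On $\mathcal E$, the cross entries of each $\boldsymbol\Phi_t$ have modulus at most $\lambda=\min(1,\eta+\zeta)$. Take complex numbers $\mathbf z=(z_t)_{t_0<t\le T}$ with $|z_t|\le1/\lambda$. Let $\boldsymbol\Phi_t(z_t)$ be $\boldsymbol\Phi_t$ with its cross entries multiplied by $z_t$. All its entries still have modulus at most one.

Starting from $\boldsymbol\Sigma_{t_0}(\mathbf z)=\boldsymbol\Sigma_{t_0}$, define
$$\mathbf S_t(\mathbf z)=\boldsymbol\Sigma_{t-1}(\mathbf z)\circ\boldsymbol\Phi_t(z_t),\qquad\boldsymbol\Sigma_t(\mathbf z)=R(\mathbf S_t(\mathbf z))\,\mathbf W_t\,R(\mathbf S_t(\mathbf z)).$$
Since $\mathbf B_{t-1}$ vanishes on cross entries,
$$\mathbf S_t(\mathbf z)-\mathbf B_t=(\boldsymbol\Sigma_{t-1}(\mathbf z)-\mathbf B_{t-1})\circ\boldsymbol\Phi_t(z_t)+\mathbf B_{t-1}\circ(\boldsymbol\Phi_t-\boldsymbol\Phi^*).$$
The induction used for (7) shows that, on $\mathcal E$, all these matrices lie in $\Omega$ and
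$$|\boldsymbol\Sigma_t(\mathbf z)-\mathbf B_t|_\infty\le\gamma+(2t+1)\zeta\le\frac\tau{2L^2}.\tag{9}$$
At $\mathbf z=\mathbf 1$ we recover (3). Define
$$F(\mathbf z)=\mathbb E\Big[1_{\mathcal E}\big(\Pi_{\mathbf b}(\boldsymbol\Sigma_T(\mathbf z))-\Pi_{\mathbf{Jb}}(\boldsymbol\Sigma_T(\mathbf z))\big)\Big].$$
By (9) and Lemma 3.1(i), the integrand has modulus at most $4\Pi_{\mathbf b}(\mathbf B_T)$. Hence $F$ has the same bound, is continuous on the closed polydisc, and is holomorphic inside it.

*Step 3: $F$ is odd in each variable.* We have $\boldsymbol\Phi_t(-z_t)=\mathbf J\boldsymbol\Phi_t(z_t)\mathbf J$. Also, conjugating either factor of an entrywise product by $\mathbf J$ conjugates the product.

Negate $z_t$ and replace $\mathbf W_{t'}$ by $\mathbf{JW}_{t'}\mathbf J$ for every $t'\ge t$. The replacement preserves both $\mathcal E$ and the joint law of all the $\mathbf W$'s and $\boldsymbol\Phi$'s. By (6) and induction, the two changes together conjugate $\boldsymbol\Sigma_{t'}(\mathbf z)$ by $\mathbf J$ for every $t'\ge t$. This exchanges the two terms of $F$.

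Thus $F$ vanishes whenever one coordinate is zero. The Schwarz lemma, applied to one variable at a time, gives
$$|F(\mathbf 1)|\le4\Pi_{\mathbf b}(\mathbf B_T)\,\lambda^{T-t_0}.$$
If $t_0=T$, there are no variables and this is just the bound of Step 2.

*Step 4: relative error.* Since $T\zeta\le1/384$,
$$\lambda^{T-t_0}\le\eta^{T-t_0}(1+e\zeta)^T\le3\eta^T/\gamma=12L^2\tau^{-1}e^{-sd^2}.$$
By (4) and Lemma 3.1(iii), the event $\mathcal E^c$ contributes at most $p\le e^{-sd^2}\Pi_{\mathbf b}(\mathbf B_T)$ to $|P(\mathbf b)-P(\mathbf{Jb})|$. Therefore
$$|P(\mathbf b)-P(\mathbf{Jb})|\le49L^2\tau^{-1}e^{-sd^2}\,\Pi_{\mathbf b}(\mathbf B_T).$$
On the other hand, (9) at $\mathbf z=\mathbf 1$ and Lemma 3.1(ii) give $P(\mathbf{Jb})\ge\frac{1-p}2\Pi_{\mathbf b}(\mathbf B_T)\ge0.49\,\Pi_{\mathbf b}(\mathbf B_T)$. We conclude that $|P(\mathbf b)-P(\mathbf{Jb})|\le\beta P(\mathbf{Jb})$.

Define the *masked hashes* by drawing one independent uniform pad in $\{\pm1\}^M$ for each group, and multiplying every hash in that group entrywise by its pad. The law $\bar P(\mathbf b)$ of one masked bit position is the average of $P(\mathbf{Jb})$ over all $\mathbf J$ that are constant on groups. Averaging the last inequality gives
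$$|P(\mathbf b)-\bar P(\mathbf b)|\le\beta\bar P(\mathbf b)\qquad\text{for every }\mathbf b.\tag{10}$$
Hence $\mathrm{KL}(P\|\bar P)\le\chi^2(P\|\bar P)\le\beta^2$, and relative entropy adds over the $M$ independent positions. If $\mathbf x_1$ is alone in its group, its masked hash is uniform and independent of the others. The mutual information between $\mathbf q_1$ and the others is at most the relative entropy to this product law.

Since (10) holds for every pattern, it also covers adaptive attacks. Let an adversary choose each signal and its group after seeing the earlier answers. In the masked experiment, each group's pad is drawn once and reused. Fix the adversary's coins. A complete list of answers then determines all the signals and groups. The probability of that list is $\prod_{m}P(\mathbf b^{(m)})$ in the real experiment and $\prod_m\bar P(\mathbf b^{(m)})$ in the masked one. Here $\mathbf b^{(m)}$ collects the $m$th bits, and $P,\bar P$ refer to the signals and groups so determined. Thus (10) applies to every factor.

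A run with fewer than $L$ signals can be completed by repeating a signal and discarding the extra answers. We have proved our main result.

***Theorem 3.2:*** *Hash at most $L$ signals in $\mathbb R^K$ with (2), under one secret key. Suppose that they are divided into groups at mutual distance at least $d$, and that $\beta$ in (8) is at most one.*

*(a) For fixed signals, the relative entropy of the hashes with respect to the masked hashes is at most $M\beta^2$. In particular, if $\mathbf x_1$ is at distance at least $d$ from every other signal, then*
$$I(\mathbf q_1;\mathbf q_2,\dots,\mathbf q_L)\le10^4ML^4\tau^{-2}e^{-2s\min(d,D)^2}.$$

*(b) Let a computationally unbounded adversary choose the signals and groups adaptively, always respecting the separation $d$. The probability of each transcript is between $(1-\beta)^M$ and $(1+\beta)^M$ times its probability in the masked experiment. The two experiments are therefore within total variation distance $M\beta$.*

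To obtain advantage at most $\varepsilon<1$ at separation $D$, choose $sD^2=\log(100ML^2/(\tau\varepsilon))$. The cost is then polynomial in $K,M,L,1/\tau$ and $\log(1/\varepsilon)$.

For a single pair, neither the prefactor nor the cutoff at $D$ is needed. Fix $\mathbf g,\mathbf h$ and the matrices in the key. Regard the average of (2) over $\boldsymbol\xi$ as a function $U$ of the $Tn$ phases $\langle\mathbf a_{tk},\mathbf x\rangle$, so that $|U|\le1$. Rotating each pair $(\mathbf G_{tk},\mathbf H_{tk})$ preserves the law of the key and translates $U$. We may therefore add a uniform dither to the phases, common to both signals, and obtain
$$\mathbb E[qq']=\sum_{\mathbf m\in\mathbb Z^{Tn}}\mathbb E|\hat U(\mathbf m)|^2\,e^{-s\|\mathbf m\|_2^2d^2/T}.\tag{11}$$
Adding $\pi$ to all the phases of one layer negates $U$. So $\hat U(\mathbf m)=0$ unless $\sum_km_{tk}$ is odd for every $t$, which forces $\|\mathbf m\|_2^2\ge T$. Parseval's identity gives $0\le\mathbb E[qq']\le e^{-sd^2}$, and (1) yields the following.

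*Proposition 3.3:* For two signals at any distance $d$, the hashes (2) satisfy $I(\mathbf q;\mathbf q')\le Me^{-2sd^2}$.

### B. Stable Embedding

We now drop the separation assumption. By (4), (7) and Lemma 3.1 with $\delta=\tau/2$, the ratio $P(\mathbf b)/\Pi_{\mathbf b}(\mathbf C_T)$ lies between $(1-\tau/4)(1-\tau/2)$ and $(1-\tau/2)^{-1}+\tau/4$. Hence
$$(1-\tau)\Pi_{\mathbf b}(\mathbf C_T)\le P(\mathbf b)\le(1+\tau)\Pi_{\mathbf b}(\mathbf C_T).\tag{12}$$

Two standard Gaussians with correlation $c$ have different signs with probability $\pi^{-1}\arccos c$. Summing (12) over patterns, the bits of two signals at distance $d$ differ with probability within $\tau/2$ of $\pi^{-1}\arccos((1-\tau)e^{-sd^2})$. Removing the factor $1-\tau$ changes this by at most $\pi^{-1}\arccos(1-\tau)\le\sqrt\tau/2$. The probability is therefore within $\sqrt\tau$ of
$$\psi(d)=\pi^{-1}\arccos\big(e^{-sd^2}\big).$$
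This concerns one pair at a time, so it holds in a cloud of any size. Hoeffding's inequality and a union bound, as in [1], give the next theorem.

***Theorem 3.4:*** *Let $\mathcal S\subset\mathbb R^K$ be a finite set chosen independently of the key, and let $u>0$. With probability at least $1-|\mathcal S|^2e^{-2u^2M}$, all distinct $\mathbf x,\mathbf x'\in\mathcal S$ satisfy*
$$\big|d_H(\mathbf q,\mathbf q')-\psi(\|\mathbf x-\mathbf x'\|_2)\big|\le u+\sqrt\tau .$$

For $\tau\le1/M$, the extra term is at most of the order of the sampling error. The map $\psi$ starts with slope $\sqrt{2s}/\pi$ and saturates at $1/2$. At equal $s$, this slope is $\sqrt{\pi/2}$ times that of universal quantization. If we match slopes instead, our information exponent becomes $4sd^2/\pi$. This exceeds the exponent $sd^2$ stated in [1], but is below that scheme's true exponent $2sd^2$ for a single pair.

The distance map limits how fast leakage can decay. Call a family of $M$-bit embeddings, one for each dimension, *regular* if it has two properties:

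- each hash is uniform on $\{\pm1\}^M$;
- for distinct signals, $\rho=1-2\,\mathbb E\,d_H$ is a continuous function of their distance alone, the same in every dimension.

Universal quantization is regular, and by (11) so is (2).

Take a regular family, finitely many signals and $\delta>0$. Replace each signal by $m$ copies, each displaced by $\delta/\sqrt2$ in its own new orthogonal direction, and average the hashes of the copies. As $m\to\infty$, the expected Gram matrix of these averages, divided by $M$, tends to $[\rho((d_{ij}^2+\delta^2)^{1/2})]_{ij}$. This matrix is therefore positive semidefinite.

Schoenberg's theorem [16] states that a continuous radial function that is positive definite in every dimension has the form $\int_0^\infty e^{-vd^2}d\mu(v)$ with $\mu\ge0$. We apply it to $\rho((d^2+\delta^2)^{1/2})$, for which $\mu$ has mass $\rho(\delta)\le1$. Jensen's inequality, followed by $\delta\to0$, gives $\rho(d)\ge\rho(r)^{d^2/r^2}\ge0$ for $d\ge r>0$.

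Since the hashes are uniform, $I(\mathbf q;\mathbf q')$ is at least the relative entropy of $\mathbf q\circ\mathbf q'$ to the uniform law. Subadditivity of entropy and Pinsker's inequality bound this below by $\frac12\sum_m(\mathbb E[q_mq_m'])^2\ge\frac M2\rho(d)^2$. We obtain the following form of the classical bound.

*Proposition 3.5:* If a regular family has $\rho(r)\ge e^{-1-sr^2}$ for some $r>0$, then two signals at any distance $d\ge r$ satisfy
$$I(\mathbf q;\mathbf q')\ge\frac M2\exp\Big(-2sd^2\Big(1+\frac1{sr^2}\Big)\Big).$$

Our embedding has $\rho(r)\ge\frac2\pi e^{-sr^2}-2\sqrt\tau$, so it meets the hypothesis when $\sqrt\tau\le e^{-sr^2}/8$. A regular family that retains this much correlation at distance $r$ can improve the exponent in Theorem 3.2(a) by a factor of at most $1+1/(sr^2)$. This factor tends to one as $sr^2$ grows. The bound applies even to a family that protects only one pair and has unlimited cost.

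## IV. Applications

We revisit two scenarios of [1]. In both, the key is hidden from the observer and is used for at most $L$ hashes. We evaluate $\beta$ at $d=D$ and assume $\beta\le1$.

### A. Clustering with a Star Topology

Each of $L$ parties sends a hash to a researcher, who finds neighbors using Theorem 3.4. Join two parties when their signals are at distance less than $D$, and take the connected components as groups. By Theorem 3.2, the researcher's view can be generated, up to total variation $M\beta$, from the components and the products $\mathbf q_i\circ\mathbf q_j$ within each component. Up to the same error, a party with no neighbor contributes an independent uniform string.

The products within components might still depend weakly on larger distances. To bound this dependence, let $\mathbf C'$ be $\mathbf C_T$ with the entries for $d_{ij}\ge D$ set to zero. By Lemma 3.1 with $\delta=\beta/100$, the matrix $\mathbf C'$ is positive definite, and (12) gives $P(\mathbf b)\ge(1-\tau)(1-\beta)\Pi_{\mathbf b}(\mathbf C')$. The entire view is thus within total variation $M(\tau+\beta)$ of a law determined by the truncated distances $\min(d_{ij},D)$. At polynomial cost, this last bound is only inverse-polynomial.

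### B. Authentication under Chosen Plaintexts

A server privately stores $\mathbf q(\mathbf x)$ and accepts any string within normalized Hamming distance $1/2-u$ of it, where $u>0$. A genuine probe at distance $r$, with $\psi(r)+\sqrt\tau\le1/2-2u$, is accepted with probability at least $1-e^{-2u^2M}$.

Suppose that an attacker obtains the hashes of $L-1$ adaptively chosen signals, all at distance at least $D$ from $\mathbf x$, and then submits one string. In the masked experiment, the stored hash is uniform and independent of the attacker's view. By Theorem 3.2(b), the attacker succeeds with probability at most $e^{-2u^2M}+M\beta$, even if it knows $\mathbf x$. Under universal quantization, such an attacker can query the other three corners of a large square at $\mathbf x$. The product of the answers has expected normalized distance at most $1/3$ from the stored hash.

## V. Conclusions

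Replacing the quantized projection by a product of random matrices extends the pairwise theorem of [1] to $L$ adaptively chosen signals and to whole groups of signals. The decay remains Gaussian in the separation up to the design distance, and the cost is polylogarithmic in the inverse leakage.

The construction needs a bound on key reuse, private noise and real arithmetic, and its polynomial cost is far from practical. We also leave open whether the entire collection of hashes can be simulated from the truncated distances with exponentially small error at polynomial cost.

## References

[1] P. Boufounos and S. Rane, "Secure binary embeddings for privacy preserving nearest neighbors," in *Proc. IEEE WIFS*, 2011.

[2] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[3] P. T. Boufounos, S. Rane, and H. Mansour, "Representation and coding of signal geometry," arXiv:1512.07636.

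[4] A. Jiménez, B. Raj, J. Portêlo, and I. Trancoso, "Secure modular hashing," in *Proc. IEEE WIFS*, 2015.

[5] M. S. Riazi, B. Chen, A. Shrivastava, D. Wallach, and F. Koushanfar, "Sub-linear privacy-preserving near-neighbor search," arXiv:1612.01835.

[6] A. Boldyreva and N. Chenette, "Efficient fuzzy search on encrypted data," in *Proc. FSE*, 2014.

[7] G. Fuchsbauer, R. Ghosal, N. Hauke, and A. O'Neill, "Approximate distance-comparison-preserving symmetric encryption," in *Proc. SCN*, 2022, pp. 117–144.

[8] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions," in *Proc. FOCS*, 2006, pp. 459–468.

[9] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[10] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. STOC*, 2002.

[11] M. Raginsky and S. Lazebnik, "Locality-sensitive binary codes from shift-invariant kernels," in *Proc. NIPS*, 2009.

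[12] B. T. Rakhshan and G. Rabusseau, "Tensorized random projections," in *Proc. AISTATS*, 2020.

[13] F. Wesel and K. Batselier, "Tensor network-constrained kernel machines as Gaussian processes," arXiv:2403.19500.

[14] U. Maurer, K. Pietrzak, and R. Renner, "Indistinguishability amplification," in *Proc. CRYPTO*, 2007.

[15] J. Patarin, "The 'coefficients H' technique," in *Proc. Selected Areas in Cryptography*, 2008.

[16] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, pp. 811–841, 1938.

[17] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality-sensitive hashing (except when q is tiny)," *ACM Trans. Comput. Theory*, vol. 6, no. 1, 2014.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, pp. 317–366.
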